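# No complete test for horizon blow-up in continuous-time model predictive control without stabilising constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampled-data Model Predictive Control (MPC) of constrained linear systems without terminal costs or constraints. Each compact subset of the interior of the viability kernel is stabilised by a sufficiently long prediction horizon. We ask whether one horizon serves the whole interior, or whether the horizon blows up at the boundary. We fix the plant $\dot x=u$ in $\mathbb R^8$, the stage cost $|x|^2+|u|^2$ and a rational time shift in $(0,1]$, and vary only a rational polytope of mixed state-input constraints. The existence of such a horizon is then $\Sigma^0_2$-hard. Hence, neither blow-up nor its absence can be characterised by a condition that is verified by a finite computation. Moreover, when one horizon suffices, its length has no computable bound. All polytopes we construct have an unbounded value function and non-stationary feasible sets, so these two properties do not account for the hardness.

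## I. Introduction

In MPC without terminal conditions, recursive feasibility and asymptotic stability have to come from the length of the prediction horizon, see, e.g., [1]. For stabilisable linear systems with convex constraints and positive definite quadratic costs, a finite horizon suffices on every compact subset of the interior of the viability kernel. This was shown in discrete time by Boccia, Grüne and Worthmann [2], and in continuous time by Esterhuizen, Worthmann and Streif [3]. Their estimates rest on a bound for the infinite-horizon value function and diverge as the compact set approaches the boundary. In [2], the growth of this function is also related to stationarity of the feasible sets.

However, the horizon that is actually needed may stay bounded while the estimates diverge. At the end of [3, Section IV], the authors propose to look for conditions that exclude a blow-up, using the theory of barriers [4]. In this paper, we determine a limit to this programme. For eight integrators with identity weights and polytopic mixed constraints, we show that the absence of a blow-up is $\Sigma^0_2$-hard. Thus, every correct sufficient condition that can be verified by a finite computation misses infinitely many polytopes, even if the verification may run forever when the condition fails. The same holds for conditions that certify a blow-up. We also show that no computable function of the polytope bounds the least horizon that works on the whole interior, when there is one.

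The closest earlier result is due to Löfberg [5]. Building on [6], he shows that global asymptotic stability of a *given* discrete-time linear MPC controller is undecidable, already for horizon one and in fixed dimension. This leaves open what happens when the designer may lengthen the horizon, which is the remedy used in [2], [3]. Further hardness results for linear systems concern reachability with polytopic inputs [7] and the verification of control invariance [8]. Our result concerns all horizons at once, and it persists if an oracle for the halting problem is available.

We use several known ideas. Piecewise affine maps are represented by epigraph constraints as in [5], [9]. An arbitrary flow is embedded in a monotone system following Smale [10], and the comparison argument is Kamke's, see [11]. That convex optimal control problems can have arbitrary optimal dynamics goes back to [12]. Turing machines are encoded by area-preserving maps as in [13], and a clock drives the simulation as in [14]. The new ingredient is a mechanism that makes the required horizon depend on the delay between two events of the embedded flow.

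Section II states the problem. In Section III, we construct a polytope from a given flow and bound its horizon from both sides. Section IV derives the undecidability results, Section V gives examples, and Section VI concludes. Two proofs are deferred to the appendix.

**Notation:** $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and the maximum norm, $t_+:=\max\{t,0\}$, and $\mathbf 1$ is the vector of ones. Inequalities between vectors are componentwise, and those involving derivatives hold almost everywhere. A function is *piecewise affine* (PWA) if it is built from rational affine functions by finitely many sums, rational multiples, maxima and minima. Such functions are globally Lipschitz. A set is $\Sigma^0_2$-*hard* if every set of the form $\{e:\exists i\,\forall j\ \Phi(e,i,j)\}$ with decidable $\Phi$ is many-one reducible to it.

## II. Problem setting

We consider the system and stage cost
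$$
\dot x(t)=u(t)\in\mathbb R^8,\qquad \ell(x,u):=|x|^2+|u|^2, \tag{1}
$$
subject to $(x(t),u(t))\in\mathcal E$. Here, $\mathcal E\subset\mathbb R^8\times\mathbb R^8$ is a compact polytope that contains the origin in its interior and is given by rational inequalities. This is a special case of the linear-quadratic setting of [3, Section IV].

Let $X$ be the projection of $\mathcal E$ onto the state space. A measurable control, or its trajectory, is *admissible* on an interval if it satisfies the constraint there. The *feasible set* $\mathcal A_T$ consists of the initial states with an admissible control on $[0,T]$. The *viability kernel* $\mathcal A:=\mathcal A_\infty$ is compact and convex and contains the origin in its interior [3, Proposition 2].

For $T\in(0,\infty]$, let $V_T(\hat x)$ be the infimum of $\int_0^T\ell\,\mathrm dt$ over the admissible trajectories from $\hat x$. For $T<\infty$ and $\hat x\in\mathcal A_T$, the minimiser exists and is unique, since the cost is strictly convex and continuous on a closed, bounded, convex subset of $L^2$.

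Throughout, we fix a rational time shift $\delta\in(0,1]$. For a horizon $T=N\delta$, $N\geq1$, the MPC algorithm computes the minimiser at the current state, applies it for time $\delta$, and repeats. We call the resulting state the *successor*. If a successor lies outside $\mathcal A$, the algorithm becomes infeasible after finitely many steps.

**Definition 1.** A horizon $T=N\delta$ is *uniform* for $\mathcal E$ if the origin is asymptotically stable for the MPC closed loop and, from every state in $\operatorname{int}\mathcal A$, the closed loop is recursively feasible and converges to the origin. If no horizon is uniform, we say that the horizon *blows up*.

The compact sets $\lambda\mathcal A$, $\lambda<1$, exhaust $\operatorname{int}\mathcal A$. Hence, blow-up means precisely that the least horizon which works on $\lambda\mathcal A$ is unbounded as $\lambda\uparrow1$.

We need the following version of [2, Theorem 4] and [3, Theorem 1]. A short proof is given in the appendix.

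**Proposition 1.** For every $C>0$ and all sufficiently large $T$, the origin is asymptotically stable for the MPC closed loop, and the closed loop is recursively feasible and converges to the origin from every $\hat x$ with $V_T(\hat x)\le C$.

## III. Recursive feasibility and stability near the boundary

Let $F:\mathbb R^6\to\mathbb R^6$ and $\chi:\mathbb R^6\to\mathbb R_{\ge0}$ be PWA with $F(0)=0$ and $\chi(0)=0$, and let $R\ge1$ be rational. We consider the flow
$$
\dot\xi=F(\xi) \tag{2}
$$
with the *gate* $\chi$ and the *signal* $\sigma(\xi):=\xi_1-\xi_2$. The following two assumptions describe how long after an opening of the gate the signal can still be high.

**(A1)** There is $L>0$ such that every solution of (2) with $\chi(\xi(0))>0$ satisfies $\sigma(\xi(t))\le\sigma(\xi(0))-1$ for all $t\ge L$.

**(A2)** For a given $n>0$, there are $t_1>n$ and a solution of (2) with $|\xi|_\infty\le R$ on $[0,t_1]$, $\chi(\xi(0))>0$, $\int_0^{t_1}\chi(\xi)\,\mathrm dt\le1$, and $\sigma(\xi(t))\le\sigma(\xi(t_1))-1$ for all $t\in[0,n]$.

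We now construct a polytope from $(F,\chi,R)$. Seven states will reproduce the flow. The eighth can be lowered relative to the others while the gate is open, and it must be low when the signal is high. The stage cost favours keeping it up.

Set
$$
c:=0.99,\qquad a:=\frac1{1000R},\qquad \nu:=\frac{a\delta}{100}\le10^{-5}.
$$
Every PWA function can be written effectively as a difference of two maxima of affine functions, by induction with the identity $\max\{f-g,f'-g'\}=\max\{f+g',f'+g\}-(g+g')$. Passing to a common subtrahend, we obtain maxima $g_0,\dots,g_7$ of rational affine functions with
$$
g_i(\xi)-g_0(\xi)=aF_i(\xi/a)\quad(1\le i\le6),\qquad g_7(\xi)-g_0(\xi)=-\nu\chi(\xi/a).
$$
Choose a rational $\kappa\in(0,1]$ so small that each $p_i:=4\kappa g_i/\nu$ is $\nu$-Lipschitz with respect to $|\cdot|_\infty$ and satisfies $|p_i(\xi)|\le\nu$ for $|\xi|_\infty\le2$.

Write the state as $x=(q,y)$ with $q=(q_0,\dots,q_6)$, and define
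$$
\bar q:=\tfrac17\sum_{i=0}^6q_i,\qquad Dq:=(q_i-q_0)_{i=1}^6,\qquad z:=10y+2q_0,\qquad w:=z-q_0,
$$
$$
P_i(q):=\tfrac\nu4\big(\bar q-c+p_i(Dq)\big)\quad(0\le i\le7),\qquad P:=(P_0,\dots,P_6),
$$
$$
H(q,z):=w+7(\bar q-c)+\sigma(Dq)=z+2q_1+q_3+q_4+q_5+q_6-7c .
$$
We use $(q,z)$ as coordinates. Since $\dot q$ and $\dot z$ are linear functions of $u$, the following inequalities define a set $\mathcal E=\mathcal E(F,\chi,R)$:
$$
P(q)\le\dot q\le\nu\mathbf 1, \tag{3}
$$
$$
P_7(q)\le\dot z\le2\dot q_0-P_0(q), \tag{4}
$$
$$
|q|_\infty\le1,\qquad w\ge-1,\qquad H(q,z)\le0. \tag{5}
$$
Each $P_i$ is a maximum of rational affine functions, and all inequalities are strict at the origin. We have $P_7\le P_0$ everywhere, and $|P_i|\le\nu$ on the unit cube. Hence, $X$ is given by (5), and on $\mathcal E$
$$
|z|\le17,\quad |y|\le1.7,\quad |\dot q|_\infty\le\nu,\quad |\dot w|\le2\nu,\quad |\dot y|\le0.3\nu,\quad |\dot H|\le11\nu. \tag{6}
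$$
Thus, $\mathcal E$ is a polytope as required in Section II, and it is computable from $(F,\chi,R)$.

The function $H$ is nondecreasing in $(q,z)$. For $\Delta\ge0$, we have $|D\Delta|_\infty\le7\bar\Delta$. Therefore, for $0\le i\le 7$ and $s\in\mathbb R$,
$$
P_i(q+\Delta)-P_i(q)\ge\tfrac\nu4(1-7\nu)\bar\Delta,\qquad P_i(q+s\mathbf 1)=P_i(q)+\tfrac\nu4s. \tag{7}
$$
If $\dot q=P(q)$, then $\xi(t):=Dq(t/\kappa)/a$ solves (2), and (4) reads
$$
-\kappa\nu\,\chi(Dq/a)\le\dot w\le0. \tag{8}
$$

The *minimal trajectory* $(q^\flat,z^\flat)$ from $\hat x\in X$ is the solution of $\dot q=P(q)$, $\dot z=P_7(q)$ on $[0,\infty)$, regardless of the constraints. Let
$$
S:=\{x\in X:\bar q\le c-2\nu\},\qquad \tau:=\inf\{t\ge0:\bar q^\flat(t)\le c-2\nu\}\in[0,\infty].
$$
Note that
$$
q\le\mathbf 1\ \text{ and }\ \bar q\ge c-2\nu\quad\Longrightarrow\quad q\ge0.92\cdot\mathbf 1. \tag{9}
$$

**Proposition 2.** Let $\hat x\in X$.

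1. Along every admissible trajectory from $\hat x$, the components of $q-q^\flat$ and $z-z^\flat$ are nonnegative and nondecreasing.
2. If $\hat x\in\mathcal A$, then $\bar q^\flat\le c+\nu$ and
$$
q^\flat\le\mathbf 1,\qquad H(q^\flat,z^\flat)\le0 \tag{10}
$$
hold for all $t\ge0$.
3. $V_\infty$ is bounded on $S$. If (10) holds for all $t\le\tau$, then $\hat x\in\mathcal A$.

*Proof.* Let $m(t):=\max_i(q_i^\flat(t)-q_i(t))_+$. By (7), $P(q^\flat)-P(q)\le\frac\nu4m\mathbf 1$, so $m(t)\le\frac\nu4\int_0^tm$. Gronwall's lemma gives $q\ge q^\flat$. Then (3), (4) and (7) yield $\dot q\ge\dot q^\flat$ and $\dot z\ge\dot z^\flat$. This proves the first claim.

An admissible trajectory satisfies $\dot{\bar q}\ge\frac\nu4(\bar q-c-\nu)$. If it is admissible on $[0,\infty)$, it is bounded, and so $\bar q\le c+\nu$ throughout. The second claim now follows from the first.

On $S$, we have $P_i\le-\nu^2/4$ for all $i$. By (6), the feedback $u=-(\nu^2/100)x$ satisfies (3) and (4) there. It keeps the convex set $S\ni0$ invariant, so $V_\infty$ is bounded on $S$.

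Finally, let $\tau>0$ and use $q=q^\flat$ and $z=\max\{z^\flat,q_0^\flat-1\}$ up to time $\tau$. By (9), $0.92\cdot\mathbf 1\le q\le\mathbf 1$. Conditions (3) and (8) hold. Where $w=-1$, we have $H\le-1+0.07+0.08<0$, and elsewhere $H\le0$ by (10). So this trajectory is admissible, and it ends in $S$ if $\tau<\infty$. ∎

The next proposition shows that the optimiser reproduces the flow exactly, however long the horizon is.

**Proposition 3.** Let $\hat x\in\mathcal A_T$ and $0\le s\le T-1$, and suppose that $q^\flat\ge0.91\cdot\mathbf 1$ on $[0,s]$. Then the optimal trajectory $(q,z)$ for the horizon $T$ satisfies $q=q^\flat$ on $[0,s]$.

*Proof.* Let $\Delta:=q(s)-q^\flat(s)\ge0$. By Proposition 2, it suffices to show that $\Delta=0$. We construct an admissible competitor $(q',z')=(q-d,z-e)$. Define
$$
d_i(t):=\begin{cases}
q_i(t)-q_i^\flat(t), & t\le s,\\
\Delta_i, & s\le t\le s+1,\\
\big(\Delta_i-\int_{s+1}^t(\nu-\dot q_i)\,\mathrm dr\big)_+, & t\ge s+1.
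\end{cases}
$$
Then $d\ge0$ and $\int_0^T|\dot d_i|\le2\Delta_i$. On $[0,s]$, we have $\dot q'=P(q')$. Afterwards, $\nu\mathbf 1\ge\dot q'\ge\dot q\ge P(q)\ge P(q')$. After time $s+1$, the component $q_i'$ increases as long as $d_i>0$. Thus, $q_i'\ge0.9$ wherever $d_i>0$. In particular, $q'$ satisfies (3) and $|q'|_\infty\le1$.

Next, set
$$
Z(t):=\int_0^t\big(2\dot q_0'-P_0(q')\big)\,\mathrm dr,\qquad z'(t):=Z(t)+\min_{r\le t}\big(z(r)-Z(r)\big).
$$
Then $z'\le z$, so $H(q',z')\le0$. Almost everywhere, $\dot z'\in\{\dot z,\dot Z\}$ and $\dot z'\le\dot Z$. Since $\dot z\ge P_7(q')$ and $\dot Z\ge\dot q_0'\ge P_7(q')$, condition (4) holds. The inequalities $z\ge q_0'-1$ and $\dot Z\ge\dot q_0'$ give $z'\ge q_0'-1$. Hence, $(q',z')$ is admissible.

By (4) and (7), $\dot z-\dot Z\le2\dot d_0$. Consequently, $e=z-z'$ satisfies $0\le e\le2d_0$ and $\dot e\le2(\dot d_0)_+$. As $e(0)=0$, this implies $\int_0^T|\dot e|\le4\Delta_0$.

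It remains to compare the costs. We have $y'-y=(2d_0-e)/10\in[0,d_0/5]$, and (6) yields
$$
|x'|^2-|x|^2\le-1.8\sum_id_i+0.68\,d_0\le-\sum_id_i .
$$
Since $d=\Delta$ on $[s,s+1]$, the state cost decreases by at least $\sum_i\Delta_i$. By (6), the input cost increases by at most
$$
2\nu\sum_i\int_0^T|\dot d_i|+0.06\,\nu\int_0^T|2\dot d_0-\dot e|\le5\nu\sum_i\Delta_i .
$$
As $5\nu<1$, optimality forces $\Delta=0$. ∎

We can now relate the horizon to the flow.

**Theorem 1.** Consider (1) with the polytope $\mathcal E(F,\chi,R)$.

- **(a)** If (A1) holds, then every sufficiently long horizon is uniform.
- **(b)** If (A2) holds with $n$, then for every horizon $T\le n$ some state in $\operatorname{int}\mathcal A$ has its successor outside $\mathcal A$. In particular, $T$ is not uniform.
- **(c)** In any case, $V_\infty$ is unbounded on $\operatorname{int}\mathcal A$, and $\mathcal A_T\ne\mathcal A$ for all $T<\infty$.

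*Proof.* (a) Let $T\ge1+\delta+L/\kappa$ be so large that Proposition 1 applies with $C=\sup_SV_\infty$. We first show that the successor of any $\hat x\in\mathcal A\setminus S$ lies in $\mathcal A$.

By (9), (10) and $|P|_\infty\le\nu$ on the unit cube, we have $q^\flat\ge0.91\cdot\mathbf 1$ and $\bar q^\flat\ge c-3\nu$ on $[0,\delta]$. By Proposition 3, the optimal trajectory $(q,z)$ has $q=q^\flat$ on this interval. Hence, the minimal trajectory from the successor has the form $(q^\flat(t),z^+(t))$, $t\ge\delta$. Set $z^+:=z$ on $[0,\delta]$. By (8), the function $w^+:=z^+-q_0^\flat$ is nonincreasing on $[0,\infty)$. In view of Proposition 2, we only have to verify $H(q^\flat,z^+)\le0$ for $t\ge\delta$.

If $\chi(Dq^\flat/a)$ vanishes on $[0,\delta]$, then (8) forces $z^+=z^\flat$, and (10) applies. Otherwise, it is positive at some $t_0\in[0,\delta]$. On $[\delta,T]$, the required inequality follows by comparison with the remainder of the optimal trajectory. For $t\ge T$, Assumption (A1) gives $\sigma(Dq^\flat(t))\le\sigma(Dq^\flat(t_0))-a$. Together with $\bar q^\flat\le c+\nu$, this yields
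$$
H(q^\flat(t),z^+(t))\le H(q(t_0),z(t_0))+28\nu-a<0 .
$$
So the successor lies in $\mathcal A$.

Now let $\hat x\in\operatorname{int}\mathcal A$. By induction, the closed loop is feasible and satisfies $q=q^\flat$ until a sampled state lies in $S$. For small $s>0$, the state obtained by adding $s\mathbf 1$ to the $q$-component of $\hat x$ is in $\mathcal A$. By (7) and (10), we get
$$
q^\flat(t)+se^{\nu t/4}\mathbf 1\le\mathbf 1\qquad\forall\,t\ge0.
$$
Thus, $q^\flat$ cannot stay in the unit cube, and some sampled state lies in $S$. Proposition 1 completes the proof of (a).

(b) Let $\xi$ and $t_1$ be as in (A2), and put $t_2:=t_1/\kappa>T$. Let $q^\flat$ solve $\dot q=P(q)$ with $Dq^\flat(t_2)=a\xi(t_1)$ and $\bar q^\flat(t_2)=c-2\nu$. Then $Dq^\flat(t)=a\xi(\kappa t)$ has maximum norm at most $10^{-3}$ on $[0,t_2]$. Solving the scalar equation for $\bar q^\flat$ backwards from $t_2$ expresses $\bar q^\flat(t)-c$ as a convex combination of $-2\nu$ and values in $[-\nu,\nu]$. Therefore,
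$$
c-2\nu\le\bar q^\flat\le c+\nu,\qquad 0.98\cdot\mathbf 1\le q^\flat\le\mathbf 1\qquad\text{on }[0,t_2].
$$

Choose the initial value $\hat w$ of $w$ such that the maximum of $H(q^\flat,z^\flat)$ over $[0,t_2]$ is zero, and let $t^*$ be a maximiser. By (A2), $w^\flat$ decreases by at most $\nu$ on $[0,t_2]$. Hence, $|\hat w|\le0.01$. The resulting initial state $\hat x$ lies in $X$ and, as $\tau\le t_2$, in $\mathcal A$ by Proposition 2. Comparing with time $t_2$ and using (A2), we find
$$
H(q^\flat(t),z)\le\nu+21\nu-a<0\qquad\text{if }t\le T\text{ and }z-q_0^\flat(t)\le\hat w. \tag{11}
$$
In particular, $t^*>T$.

Let $(q,z)$ be the optimal trajectory from $\hat x$. By Proposition 3 and (8), we have $q=q^\flat$ and $w\le\hat w$ on $[0,(T-1)_+]$. The rest of the horizon has length at most one. So (6) and (11) give
$$
H(q,z)\le33\nu-a<0,\qquad y\le-0.09\qquad\text{on }[0,T]. \tag{12}
$$

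Suppose that the successor of $\hat x$ lies in $\mathcal A$. Then the first piece of the optimal trajectory has an admissible continuation $(\tilde q,\tilde z)$ to $[0,\infty)$. Since $\tilde q\ge q^\flat$ and $H(q^\flat,z^\flat)=0$ at $t^*$, we have $\tilde z(t^*)\le z^\flat(t^*)$. Proposition 2 implies $\tilde z=z^\flat$ on $[0,t^*]$. Then $P_7(\tilde q)=P_7(q^\flat)$ there, and (7) gives $\tilde q=q^\flat$. Thus, the optimal trajectory equals the minimal one on $[0,\delta]$.

As $\chi(\xi(0))>0$, the upper bound in (4) therefore has a uniform positive slack on some interval $[0,t_3]$ with $0<t_3\le\delta/2$. Add a small $\varepsilon>0$ to $\dot z$ on this interval and leave $\dot q$, as well as $\dot z$ at later times, unchanged. By (12), the new trajectory is admissible. The derivative of its cost with respect to $\varepsilon$ at zero is
$$
\frac15\int_0^{t_3}\Big(\dot y(t)+\int_t^Ty(r)\,\mathrm dr\Big)\mathrm dt\le\frac{t_3}5\,(0.3\nu-0.045\delta)<0 .
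$$
This contradicts optimality, so the successor of $\hat x$ is not in $\mathcal A$.

To pass to the interior, let $u^\star$ and $u_\lambda$ be the minimisers for $\hat x$ and for $\lambda\hat x\in\operatorname{int}\mathcal A$, where $0<\lambda<1$. Since $\lambda u^\star$ is admissible for $\lambda\hat x$, we have $V_T(\lambda\hat x)\le V_T(\hat x)$. By convexity, every weak cluster point of $u_\lambda$ as $\lambda\uparrow1$ is admissible for $\hat x$ and has cost at most $V_T(\hat x)$. It thus equals $u^\star$. Hence, the successor of $\lambda\hat x$ converges to that of $\hat x$. As $\mathcal A$ is closed, it lies outside $\mathcal A$ for $\lambda$ close to one.

(c) Since $F(0)=0$ and $\chi(0)=0$, all $P_i$ vanish at $q^\circ:=(c-p_0(0))\mathbf 1$. The state $x^\circ$ with $q=q^\circ$ and $w=-1/2$ is an admissible equilibrium. From $\lambda x^\circ\in\operatorname{int}\mathcal A$, every admissible trajectory satisfies
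$$
q(t)\ge\big(1-(1-\lambda)e^{\nu t/4}\big)q^\circ .
$$
So $V_\infty(\lambda x^\circ)\to\infty$ as $\lambda\uparrow1$.

From $q=q^\circ+s\mathbf 1$ and $w=-1/2$ with $s>0$, the minimal trajectory has $q^\flat=q^\circ+se^{\nu t/4}\mathbf 1$ and constant $w$. It is admissible while $se^{\nu t/4}\le0.005$, but it eventually violates (10). For small $s$, this state belongs to $\mathcal A_T\setminus\mathcal A$. ∎

## IV. Undecidability in the linear-quadratic case

We consider deterministic one-tape Turing machines $M$ with a start state and a different accepting state. There is an instruction for every pair of a non-accepting state and a tape symbol. A *start configuration* consists of the start state and an arbitrary two-sided infinite tape. Let $t(M)\in\mathbb N_0\cup\{\infty\}$ be the supremum of the numbers $n$ such that $M$ accepts some start configuration after exactly $n$ steps, with $t(M):=0$ if it accepts none.

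The next proposition is proved in the appendix.

**Proposition 4.** From $M$, one can compute data $(F,\chi,R)$ as in Section III with the following properties. If $t(M)<\infty$, then (A1) holds. If $M$ accepts a start configuration after exactly $n$ steps, then (A2) holds with this $n$.

Let $\mathcal B$ be the set of descriptions of polytopes, as in Section II, that have a uniform horizon. We use the classical fact that
$$
\mathrm{FIN}:=\{e:\text{the $e$-th program halts on only finitely many inputs}\}
$$
is $\Sigma^0_2$-complete [15, Chapter IV].

**Theorem 2.** Consider (1) with a fixed rational $\delta\in(0,1]$. From each machine $M$, one can compute a polytope $\mathcal E_M$ such that

- every sufficiently long horizon is uniform if $t(M)<\infty$;
- no horizon $T\le t(M)$ is uniform;
- $V_\infty$ is unbounded on $\operatorname{int}\mathcal A$, and $\mathcal A_T\ne\mathcal A$ for all $T<\infty$.

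In particular, $\mathcal B$ is $\Sigma^0_2$-hard.

*Proof.* The three properties follow from Theorem 1 and Proposition 4. They show that $\mathcal E_M\in\mathcal B$ if and only if $t(M)<\infty$.

Given $e$, construct the following machine $M_e$. It writes an end marker to the left of the head and scans the maximal block of ones that begins at the initial head position. If this block has finite length $k$, the machine writes a second marker behind it and simulates the $e$-th program on input $k$ between the markers. Whenever it needs a new cell, it moves a marker outwards and writes a blank. It accepts if the simulation halts.

The number of steps until acceptance depends only on $k$ and is at least $k$. An infinite block is never accepted. Hence, $t(M_e)<\infty$ if and only if $e\in\mathrm{FIN}$. ∎

**Corollary 1.** In the setting of Theorem 2, the following statements hold.

1. Neither $\mathcal B$ nor its complement is recursively enumerable. Moreover, $\mathcal B$ is undecidable even with an oracle for the halting problem.
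2. Every algorithm that accepts only polytopes with a uniform horizon fails to accept infinitely many of them. The same holds for polytopes whose horizon blows up.
3. No algorithm returns, for every $\mathcal E\in\mathcal B$, an upper bound on the least uniform horizon.

*Proof.* By Post's theorem, a set that is decidable relative to the halting problem belongs to $\Delta^0_2$, so it is not $\Sigma^0_2$-hard [15, Chapter IV]. This includes recursively enumerable sets and their complements, which proves the first claim. An algorithm that missed only finitely many cases could be completed by a finite list, which proves the second.

For the third claim, let $M$ ignore its initial tape, simulate a given program on empty input, and accept if it halts. Then $t(M)<\infty$ whether or not the program halts, so $\mathcal E_M\in\mathcal B$. A bound on the least uniform horizon is a bound on $t(M)$. Running $M$ for that many steps would decide the halting problem. ∎

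**Remark 1.** The first two statements also apply to recursive feasibility alone. Indeed, by Theorem 1(b), the closed loop for $\mathcal E_M$ with $t(M)=\infty$ becomes infeasible from some interior state for every horizon.

## V. Example

We first illustrate Theorem 1 with the linear flow $F(\xi)=(\xi_1,0,-\xi_3,0,0,0)$ and $R=3$. For $\chi\equiv0$, Assumption (A1) is vacuous. So a uniform horizon exists, although $V_\infty$ is unbounded on $\operatorname{int}\mathcal A$ and every estimate based on a bound for it diverges. For $\chi(\xi)=(\xi_3)_+$, the solution
$$
\xi(t)=(e^{t-n},0,e^{-t},0,0,0),\qquad t_1=n+1,
$$
satisfies (A2) for each $n$. Thus, the horizon blows up.

Theorem 2 turns arithmetical statements into questions of this kind. Let the $e$-th program halt on input $k$ exactly when $k$ and $k+2$ are prime. For eight integrators with identity weights and the constraint $\mathcal E_{M_e}$, the horizon then blows up if and only if there are infinitely many twin primes.

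## VI. Conclusion

We studied whether the horizon of continuous-time MPC without terminal conditions stays bounded up to the boundary of the viability kernel. For a fixed linear plant, cost and time shift, with a variable polytope of mixed constraints, this question is $\Sigma^0_2$-hard, and a finite answer has no computable bound. Barrier theory may still provide useful sufficient conditions, but no effectively verifiable family of them can be complete for the class considered in [3]. Our construction uses mixed constraints with an unrestricted number of facets. We do not settle whether the same hardness holds for separate state and input constraints or for a single input, and we do not claim that $\mathcal B$ belongs to $\Sigma^0_2$.

## Appendix

### A. Proof of Proposition 1

The feedback $u=-x$ shows that $V_\infty(x)\le|x|^2$ on some ball $|x|\le r$. Let $\beta:=\max\{1,C/r^2\}$, and let $T\ge2$ be so large that
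$$
Ce^{-(T-1)/\beta}\le r^2,\qquad \rho:=e^{-\delta/\beta}+e^{-(T-1)/\beta}<1 .
$$
Suppose that $V_T(\hat x)\le C$. Along the optimal trajectory, $W(t):=\int_t^T\ell=V_{T-t}(x(t))$ satisfies $W\le\beta|x|^2\le-\beta\dot W$. Hence, $W(t)\le e^{-t/\beta}V_T(\hat x)$.

There is $\hat t\in[T-1,T]$ with $|x(\hat t)|^2\le W(T-1)\le r^2$. Following the optimal trajectory from $\delta$ to $\hat t$ and then using $u=-x$ gives
$$
V_T(x(\delta))\le W(\delta)+W(T-1)\le\rho\,V_T(\hat x).
$$
By induction, the closed loop is recursively feasible and $V_T$ decays geometrically along the sampled states.

Finally, $|x(t)|^2\le|x(s)|^2+\int_0^T2|x||u|$ for $s,t\in[0,T]$. Averaging over $s\in[0,1]$ yields $|x(t)|^2\le2V_T(\hat x)$. This gives convergence and, since $V_T(x)\le|x|^2$ near the origin, stability. ∎

### B. Proof of Proposition 4

We use the following extension property. Let rational affine functions $h_j$ be given on finitely many pairwise disjoint rational compact boxes $C_j$. For a sufficiently large computable $\Lambda$, the PWA function
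$$
\max_j\big(h_j-\Lambda\operatorname{dist}_\infty(\cdot,C_j)\big)
$$
equals $h_j$ on $C_j$ for every $j$. It can be truncated to any rational interval that contains the prescribed values.

**Encoding.** Number the tape symbols and the states of $M$ by $1,\dots,K$. Put $B:=2K+1$ and $\phi_s(t):=(2s-1+t)/B$. The images of $I:=[0,1]$ under these maps are pairwise disjoint and lie in $I':=[1/B,1-1/B]$.

Each $t\in I$ determines a sequence $\operatorname{dec}(t)$ of tape symbols. If $t=\phi_s(t')$ for a tape symbol $s$ and $t'\in I$, the sequence is $s$ followed by $\operatorname{dec}(t')$. Otherwise, it consists of blanks. For $l,r\in I$ and a state $m$, the point $(l,\phi_m(r))$ *represents* the configuration with state $m$, with $\operatorname{dec}(l)$ to the left of the head, and with $\operatorname{dec}(r)$ from the head onwards. Each configuration has an *exact code*, in which $l$ and $r$ are the limits of the compositions of the maps $\phi_s$ along its two half-tapes.

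For $j=(s',m,s)$ with tape symbols $s',s$ and a state $m$, define the pairwise disjoint boxes and their inner boxes
$$
C_j:=\phi_{s'}(I)\times\phi_m\phi_s(I),\qquad C_j':=\phi_{s'}(I')\times\phi_m\phi_s(I').
$$
Exact codes lie in the inner boxes. Suppose that the instruction for $(m,s)$ writes $s''$ and enters the state $m'$. Let $f_j$ map $(\phi_{s'}l,\phi_m\phi_sr)$ to
$$
(\phi_{s''}\phi_{s'}l,\ \phi_{m'}r)\quad\text{or}\quad(l,\ \phi_{m'}\phi_{s'}\phi_{s''}r),
$$
according to whether the head moves right or left. Then $f_j$ maps every point of $C_j$ to a point that represents the next configuration, and it maps exact codes to exact codes. If $m$ is accepting, we call $j$ accepting and let $f_j$ be the translation by $(2,0)$, whose image misses all boxes.

In each case, $f_j(l,r)=(\lambda l+\alpha,\ r/\lambda+\beta)$ with rational $\lambda>0$, $\alpha$ and $\beta$. This map results from four successive additions:
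$$
r\mathrel{+}=l,\qquad l\mathrel{+}=(\lambda-1)r,\qquad r\mathrel{+}=\beta-l/\lambda,\qquad l\mathrel{+}=\alpha-\lambda(\lambda-1)(r-\beta). \tag{13}
$$

Choose distinct rational labels $\iota_j$, in $[9/2,5]$ for accepting $j$ and in $[0,1/2]$ otherwise. Choose a rational $\varrho\in(0,1/2]$ such that the intervals $[\iota_j-\varrho,\iota_j+\varrho]$ are pairwise disjoint. We define six bounded PWA functions.

- $G_1(l,r):=10\min\{1,B^3\operatorname{dist}_\infty((l,r),\bigcup_jC_j')\}$. It vanishes at exact codes and equals $10$ outside $\bigcup_jC_j$.
- $G_2(l,r)\in[0,5]$ equals $\iota_j$ on $C_j$.
- $G_3(\iota,l)$, $G_4(\iota,r)$, $G_5(\iota,l)$ and $G_6(\iota,r)$ equal the four increments in (13) for $f_j$ whenever $|\iota-\iota_j|\le\varrho$ and the second argument lies in a fixed compact interval. This interval is chosen to contain all intermediate values in (13) that arise from $I^2$.

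Let $G$ be a rational bound for all $|G_k|$.

**The flow.** Write $[t]_b:=\max\{-b_+,\min\{t,b_+\}\}$ and $\operatorname{sat}(t):=[t]_1$. The state is $\xi=(\iota,\eta,l,r,\theta,\omega)$, so that $\sigma(\xi)=\iota-\eta$. Define the pulses
$$
\Pi_k(g):=\tfrac G2\Big(\operatorname{sat}\big(\theta-4k+[g/G]_\omega\big)-\operatorname{sat}(\theta-4k)\Big).
$$
For $|g|\le G$, the pulse vanishes if $\omega\le0$ or if $\theta$ is outside the $k$-th *window* $[4k-2,4k+2]$. It is nonnegative for $g\ge0$. For $\omega\ge1$, its integral with respect to $\theta$ is $g$.

With an integer $\Lambda$ such that $5e^{-2\Lambda}\le\varrho$, let $F$ be given by
$$
\begin{aligned}
\dot\theta&=\operatorname{sat}(\omega), & \dot\omega&=(-\theta)_+-(\theta-28)_+,\\
\dot\eta&=\Pi_1(G_1), & \dot\iota&=\big[\Lambda(G_2-\iota)\big]_{5\Lambda\min\{\omega,\,2-|\theta-8|\}},\\
\dot r&=\Pi_3(G_3)+\Pi_5(G_5),\quad & \dot l&=\Pi_4(G_4)+\Pi_6(G_6).
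\end{aligned}
$$
Let $\psi(l,r)$ be a PWA function that is positive exactly on the interiors of the boxes $C_j$ belonging to the start state. For one box, the minimum of its four defining affine functions has this property, and for several boxes we take the maximum of these minima. Set
$$
\chi:=\big(\min\{\theta,\ 2-\theta,\ \omega-1,\ 3-\omega,\ \iota-2,\ 3-\iota,\ \psi\}\big)_+,\qquad R:=30+2G .
$$
Then $F$ and $\chi$ are PWA and vanish at the origin.

Consider a solution with $\chi(\xi(0))>0$. The clock $(\theta,\omega)$ conserves
$$
\int_0^\omega\operatorname{sat}(s)\,\mathrm ds+\tfrac12\operatorname{dist}(\theta,[0,28])^2 .
$$
It is therefore periodic. It crosses $[0,28]$ at unit speed, forwards with $\omega=\omega(0)\in(1,3)$ and backwards with $\omega=-\omega(0)$. By compactness, its period is bounded by a constant $\Theta$.

The other four variables change only during the forward crossings, which we call *sweeps* and number from zero. The variable $\eta$ is nondecreasing. The variable $\iota$ always moves towards $G_2$ and stays in $[0,5]$.

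Let $\zeta_i$ be the value of $(l,r)$ at the beginning of sweep $i$. The first window adds $G_1(\zeta_i)$ to $\eta$. In the second window, the equation for $\iota$ is unclipped for $|\theta-8|\le1$, so this window ends with $|\iota-G_2(\zeta_i)|\le\varrho$. If $\zeta_i\in C_j$, the remaining four windows carry out (13) exactly, and $\zeta_{i+1}=f_j(\zeta_i)$.

**Verification of (A1).** Let $t(M)<\infty$ and $\chi(\xi(0))>0$. Then $\sigma(\xi(0))\ge2-\eta(0)$. Let $i^*\in\mathbb N\cup\{\infty\}$ be the first index with $\zeta_{i^*}\notin\bigcup_jC_j$. The points $\zeta_i$, $i<i^*$, represent a run of $M$ from a start configuration. If $i^*<\infty$, then from the end of the first window of sweep $i^*$ onwards
$$
\sigma\le5-10-\eta(0)\le\sigma(\xi(0))-1. \tag{14}
$$
If one of the points $\zeta_i$, $i<i^*$, represents an accepting configuration, then $i^*\le t(M)+1$. Hence, (14) holds for $t\ge(t(M)+2)\Theta$.

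Otherwise, $\iota\le1$ from the end of sweep zero until (14) takes effect, or forever if $i^*=\infty$. During this time, $\sigma\le1-\eta(0)\le\sigma(\xi(0))-1$. In both cases, (A1) holds with $L=(t(M)+2)\Theta$.

**Verification of (A2).** Suppose that $M$ accepts a start configuration after exactly $n\ge1$ steps. Start with its exact code and with $\iota=5/2$, $\eta=0$, $\theta=1$, $\omega=2$. Then $\chi(\xi(0))>0$. Let $t_1$ be the end of the second window of sweep $n$.

The points $\zeta_0,\dots,\zeta_n$ are exact codes, so $\eta=0$ on $[0,t_1]$. We have $\iota\le5/2$ until sweep $n$ begins, which happens after time $n$, whereas $\iota(t_1)\ge4$. This gives the required inequality for $\sigma$.

At the beginning of sweeps $1,\dots,n$, we have $\iota\le1$. Hence, $\chi$ vanishes on $[1,t_1]$, and $\chi\le1$ yields $\int_0^{t_1}\chi\le1$. Finally, $|\theta|\le30$, $|\omega|\le2$, $0\le\iota\le5$ and $|l|,|r|\le1+2G$ on $[0,t_1]$, so $|\xi|_\infty\le R$. ∎
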